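# SAFIR: Learning Sparse Linear Dynamical Systems Without Stability Using Filtered Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recovery of the causal graph and edge weights of a linear dynamical system on $d$ nodes from one trajectory of length $T\ll d$. Existing guarantees in this regime restrict the growth of the state. We remove this restriction. For every system with in-degree at most $s$ and bounded weights, our estimator SAFIR learns each row of the transition matrix to accuracy $O(\sqrt{\log(dT)/T})$. The eigenvalues, out-degrees and initial state are otherwise arbitrary. For fixed $s$, a graph with minimum edge weight $\beta$ is therefore recovered from $O(\beta^{-2}\log(d/\beta))$ steps. We also prove that $\Omega(2^s s^{-2}\beta^{-2}\log d)$ steps are necessary. Thus the logarithmic dependence on dimension known for stable systems holds in general, whereas the polynomial dependence on sparsity does not. The main tool is a short filter, computed from the last few observations, that removes the exponentially growing modes from every candidate residual.

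## 1 Introduction

Linear dynamical systems are a basic model of how the variables in a network influence one another over time. The nonzero entries of the transition matrix form a directed causal graph. Often the system cannot be restarted, and the one available trajectory is much shorter than the number of variables. Learning is still possible when each variable has few parents and the system forgets its past quickly: the required length is then polynomial in the in-degree and logarithmic in the dimension (Bento et al., 2010; Basu and Michailidis, 2015). However, systems with positive feedback do not forget their past, and a model is often needed before a stabilizing controller can be designed. This raises a basic question: **can every sparse linear system be learned from a trajectory of logarithmic length, whether or not it is stable?**

Existing methods do not answer it. Mixing arguments require stationarity. Martingale arguments pay for the logarithm of the size of the state, which can be proportional to $T$. This is a real obstruction, since least squares is inconsistent already for $A=\rho I_2$ with $\rho>1$ (Phillips and Magdalinos, 2013; Sarkar and Rakhlin, 2019). To our knowledge, no guarantee with $T=o(d)$ was known even for in-degree two.

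We answer the question affirmatively for every fixed in-degree. Our method is **S**parse **A**utoregression by **F**iltered **I**nstrumental **R**esiduals (SAFIR). It lists the sparse rows that leave a small residual, filters each residual, and uses the filtered residuals as instruments. A row with $s$ coefficients can cancel only about $s$ growing modes, so a filter of about that length is enough to make a martingale argument work again.

**Contributions.** **1) Lower bound.** The required trajectory length is exponential in the in-degree. Up to a cap of order $d/s$, this remains true for matrices of spectral radius zero. **2) Concentration without growth conditions.** We prove a uniform concentration inequality for filtered residuals that does not involve the size of the state. **3) Recovery guarantees.** SAFIR recovers all graphs of bounded in-degree and bounded weights. Its dependence on the dimension and minimum edge weight is optimal when that weight is at least an inverse polynomial in $d$. We do not determine the exact dependence on $s$: our upper bound is doubly exponential, and our lower bound is singly exponential.

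## 2 Related Work

**Sparse systems under growth restrictions.** Bento et al. (2010), Basu and Michailidis (2015), Han et al. (2015) and Melnyk and Banerjee (2016) treat high-dimensional stationary systems. Their bounds depend on a stability margin or on the spectral density. Fattahi et al. (2019) assume a stable system or a known stabilizing controller. Zheng and Cheng (2021) allow slightly explosive systems with known linear restrictions, and remark that the high-dimensional literature has dealt almost entirely with stable processes. These works obtain polynomial dependence on the sparsity. Theorem 3.3 shows that this cannot hold uniformly over all sparse systems.

**Identification without stability.** Simchowitz et al. (2018) analyze least squares for marginally stable systems. Faradonbeh et al. (2018) and Sarkar and Rakhlin (2019) allow explosive eigenvalues of geometric multiplicity one. These results need $T\ge d$. Phillips and Magdalinos (2013) use instrumental variables for a common explosive root in fixed dimension, and Chatzikiriakos and Iannelli (2024) treat finite sets of candidate systems. The exponential lower bounds of Tsiamis and Pappas (2021) concern systems in which noise reaches few coordinates directly. In our lower bound, every coordinate receives independent unit noise.

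**Techniques.** Reading modes from a linear dependence among consecutive samples goes back to Prony's method. Simchowitz et al. (2019) use prefiltering for marginally stable systems. Our Lemma B.2 is a quantitative form of an observation of Flanders (1962) on spaces of matrices of bounded rank. Lemma B.1 is an elementary relative of the strong anticoncentration bound of Kane (2011). After filtering, we combine an exponential supermartingale with a fine net. This is a standard approach for bounded parameter classes, used for adaptively sampled linear-Gaussian causal models by Xu and Zhang (2026).

## 3 Problem Formulation

**Notation.** We write $x_t^k$ for coordinate $k$ of $x_t$, and $A_k$ for row $k$ of $A$ viewed as a column vector. The standard basis vectors are $e_k$. All sequences vanish at negative indices. The delay operator is $(\mathsf La)_t=a_{t-1}$. A polynomial $p(\zeta)=\sum_hp_h\zeta^h$ is identified with its coefficient sequence, and $*$ denotes convolution.

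### 3.1 Sparse Linear Dynamical Model

The learner observes $x_0,\dots,x_T\in\mathbb R^d$, where $x_0$ is deterministic and arbitrary, and

$$x_{t+1}=Ax_t+w_t,\qquad 0\le t<T. \tag{1}$$

The causal graph has an edge $j\to k$ when $A_{kj}\neq0$. Cycles and self-loops are allowed.

**Assumption 3.1 (Sparse rows and standardized noise).** For known $2\le s\le d$ and $R\ge1$, the matrix $A$ belongs to

$$\mathcal M(s,R):=\{A:\ \|A_k\|_0\le s,\ \|A_k\|_1\le R\text{ for all }k\}.$$

The variables $w_t^k$ are independent, with mean zero and variance one. Each has a density bounded by some $\kappa\ge1$ and satisfies $\mathbb Ee^{\lambda w_t^k}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

These are the noise conditions of Sarkar and Rakhlin (2019), without the requirement of identical distributions. The state may grow like $R^t$. Since out-degrees are unrestricted, the operator norm of $A$ may be of order $\sqrt d$.

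We call a number a *structural constant* if it is at most $(2R\sigma)^{s^{cs}}$ for an absolute constant $c$. We write $a\lesssim b$ if $a\le Cb$ for a structural constant $C$.

### 3.2 Recovery from a Single Trajectory

Let $\mathcal M(s,R,\beta)$ consist of the matrices in $\mathcal M(s,R)$ whose nonzero entries have magnitude at least $\beta$.

**Definition 3.2 ($\delta$-correctness).** A graph estimator is *$\delta$-correct* on a class if, for every $A$ in the class, it returns the causal graph of $A$ with probability at least $1-\delta$.

### 3.3 Information-Theoretic Limit

**Theorem 3.3 (Exponential lower bound).** Let $s\ge3$, $R\ge10$, $d\ge s2^{s+3}$ and $0<\beta\le1/(2s^2)$. Let the noise be standard Gaussian and $x_0=0$. Every $\tfrac14$-correct estimator on $\mathcal M(s,R,\beta)$ needs

$$T>T_\star:=\frac{2^s\log d}{96\,s^2\beta^2}.$$

If correctness is required only on the nilpotent matrices in this class, it still needs $T>\min\{T_\star,\ d/(32s)\}$.

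The construction uses a feedback loop whose output stays exponentially close, in $s$, to a fixed space of dimension $s-1$. The outputs of $s$ independent loops are then almost collinear. Taking $d=s2^{s+3}$ shows that logarithmic in-degree can force $T=\Omega(d/\log d)$, even when all eigenvalues are zero.

**Our goal.** We seek an estimator that matches the factor $\beta^{-2}\log d$ on the whole class, with a constant that does not depend on $d$.

## 4 SAFIR: Sparse Identification with Filtered Instruments

Assume $T\ge s+2$ and set

$$m=s+1,\qquad n=\lfloor T/2\rfloor,\qquad H=(3R^2)^m,\qquad U=5m\,s^{2s+1}.$$

For the analysis, fix $\delta\in(0,1)$ and put $\Lambda=\log(\kappa dT/\delta)$ and $\eta=\sqrt{\Lambda/T}$.

### 4.1 Plausible Rows and Their Responses

A candidate row $v$ for node $k$ has residual $y_t^{k,v}=x_{t+1}^k-v^\top x_t$ for $0\le t<T$. We call $(k,S,v)$ a *plausible triple* if

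$$|S|=s,\qquad \operatorname{supp}v\subseteq S,\qquad \|v\|_1\le R,\qquad \sum_{t<T}(y_t^{k,v})^2\le2T.$$

Write $\Delta=A_k-v$. Unrolling (1) gives

$$y_t^{k,v}=\Delta^\top A^tx_0+\sum_{u=0}^tg(u)^\top w_{t-u},\qquad g(0)=e_k,\quad g(u)=(A^\top)^{u-1}\Delta\ \ (u\ge1). \tag{2}$$

We call $g$ the *response* of the residual. It satisfies $\|g(u)\|_1\le2R^u$. A plausible row can have an exponentially growing response, because it may be tuned to the realized noise.

### 4.2 Filters from the Last Observations

For each pair $(k,S)$, let $z_t=(x_{t+1}^k,(x_t^j)_{j\in S})\in\mathbb R^m$. Any $m+1$ such vectors are linearly dependent. Choose a unit vector $p\in\mathbb R^{m+1}$ with

$$\sum_{h=0}^mp_hz_{T-1-h}=0. \tag{3}$$

Let $\zeta_1,\dots,\zeta_r$ be the roots of $p(\zeta)$ with $1/(2R^2)\le|\zeta|\le2$, counted with multiplicity. Define the real polynomial

$$\chi^{k,S}(\zeta)=(1-\zeta)^{m-r}\prod_{i=1}^r(1-\zeta/\zeta_i). \tag{4}$$

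Every filter $\chi$ of this form satisfies

$$\deg\chi=m,\qquad\chi_0=1,\qquad|\chi_m|\ge2^{-m},\qquad\|\chi\|_1\le H. \tag{5}$$

The *instrument* of a plausible triple is $\xi^{k,S,v}=\chi^{k,S}(\mathsf L)\,y^{k,v}$. Its response is $f=\chi^{k,S}*g$.

**Lemma 4.1 (Filtering removes exponential growth).** Let $K=12m^2\kappa d^{s+2}T/\delta$ and $K_1=2H^3RK\sqrt T$. With probability at least $1-\delta/3$, every plausible triple satisfies

$$\|f(u)\|_\infty\le K_1\qquad\text{for }0\le u\le T/2.$$

Only $\log K_1$ enters the later bounds, and $\log K_1\lesssim\Lambda$.

### 4.3 The Score and the Complete Algorithm

Correlations are computed on the first half of the trajectory. For scalar sequences, write $\langle a,b\rangle=\frac1n\sum_{t=0}^{n-1}a_tb_t$. The next lemma shows that instruments correlate with the noise as if they had been chosen before seeing the data.

**Lemma 4.2 (Concentration of instruments).** There is a structural constant $C_0$ such that, if $T\ge C_0\Lambda$, the following hold with probability at least $1-\delta$.

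(a) For every node $l$, we have $\sum_{t<T}(w_t^l)^2\le2T$ and $\max_t|w_t^l|\lesssim\sqrt\Lambda$.

(b) For every plausible triple, with instrument $\xi$ and response $f$, every node $l$, and all $0\le i,j\le2U$,

$$\big|\langle\mathsf L^i\xi,\mathsf L^jw^l\rangle-f^l(j-i)\big|\lesssim\eta.$$

In particular, the true residual $w^k$ has approximately known correlations with the present and past of every instrument. We score a candidate row by its largest departure from these values:

$$Q_k(v)=\max_{(l,S',v')\text{ plausible}}\ \max_{0\le u\le U}\Big|\big\langle y^{k,v},\mathsf L^u\xi^{l,S',v'}\big\rangle-\mathbf 1\{l=k,\ u=0\}\Big|. \tag{6}$$

**Algorithm 1 (SAFIR).** *Input:* $x_0,\dots,x_T$, $s$ and $R$.

1. For every $k$ and every $S$ of size $s$, compute $\chi^{k,S}$ from (3) and (4).
2. For every $k$, let $\widehat A_k$ minimize $Q_k(v)$ over the plausible triples $(k,S,v)$. If there are none, set $\widehat A_k=0$.
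3. Return $\widehat A$. If $\beta$ is given, also return the graph $\{j\to k:|\widehat A_{kj}|>\beta/2\}$.

**Remark 4.3 (Computation).** For fixed $(k,S)$, the plausible rows form a compact convex set, and $Q_k$ is convex. Step 2 therefore consists of $d\binom ds$ convex programs in $s$ variables. Evaluating $Q_k$ takes $2(U+1)d\binom ds$ linear maximizations in $s$ variables. Both counts are polynomial in $d$ for fixed $s$. Our analysis assumes exact arithmetic.

## 5 Theoretical Guarantees

**Theorem 5.1 (Edge-weight recovery).** Under Assumption 3.1, for every $\delta\in(0,1)$, SAFIR satisfies with probability at least $1-\delta$

$$\max_k\|\widehat A_k-A_k\|_1\le C\sqrt{\frac{\log(\kappa dT/\delta)}{T}},$$

where $C$ is a structural constant.

Lemma 4.2 shows that the true row has a small score. For the converse, a small score forces each coordinate of the candidate's filtered response to obey a short recurrence. Sparsity lets us merge these recurrences into one that does not involve $d$. The merged recurrence is compatible with the dynamics only if the candidate is close to the true row.

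**Theorem 5.2 (Graph recovery).** Under Assumption 3.1, there is a structural constant $C'$ such that, for $0<\beta\le1$, SAFIR is $\delta$-correct on $\mathcal M(s,R,\beta)$ whenever

$$T\ge\frac{C'}{\beta^2}\log\frac{\kappa d}{\beta\delta}.$$

**Remark 5.3 (Comparison with the lower bound).** Fix $s\ge3$ and $R\ge10$, and take Gaussian noise. For $d^{-O(1)}\le\beta\le1/(2s^2)$ and large $d$, Theorems 3.3 and 5.2 show that the minimax trajectory length at $\delta=1/4$ is

$$\Theta_{s,R}\!\left(\frac{\log d}{\beta^2}\right).$$

The hidden factor is at least $2^s/(96s^2)$ and at most $(2R)^{s^{O(s)}}$.

**Remark 5.4 (Inputs).** The theorems also cover $x_{t+1}=Ax_t+Bu_t+w_t$ when the inputs are independent of the noise and satisfy the same distributional conditions. Append the inputs to the state as nodes without parents, and impose the row conditions on $[A\ B]$. No stabilizing controller is needed.

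## 6 Conclusion

A linear system with bounded in-degree, bounded weights and standardized noise can be learned from one trajectory of length logarithmic in the dimension, without any stability assumption. The price is a factor at least exponential in the in-degree, and a bound on the spectral radius alone does not remove it. Open directions include closing the gap between the singly and doubly exponential bounds, and finding a numerically practical version of SAFIR.

## References

- S. Basu and G. Michailidis. Regularized estimation in sparse high-dimensional time series models. *Annals of Statistics*, 2015.
- J. Bento, M. Ibrahimi, and A. Montanari. Learning networks of stochastic differential equations. *NeurIPS*, 2010.
- N. Chatzikiriakos and A. Iannelli. Sample complexity bounds for linear system identification from a finite set. *IEEE Control Systems Letters*, 2024.
- M. K. S. Faradonbeh, A. Tewari, and G. Michailidis. Finite time identification in unstable linear systems. *Automatica*, 2018.
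- S. Fattahi, N. Matni, and S. Sojoudi. Learning sparse dynamical systems from a single sample trajectory. *CDC*, 2019.
- H. Flanders. On spaces of linear transformations with bounded rank. *Journal of the London Mathematical Society*, 1962.
- F. Han, H. Lu, and H. Liu. A direct estimation of high dimensional stationary vector autoregressions. *JMLR*, 2015.
- D. M. Kane. A small PRG for polynomial threshold functions of Gaussians. *FOCS*, 2011.
- I. Melnyk and A. Banerjee. Estimating structured vector autoregressive models. *ICML*, 2016.
- P. C. B. Phillips and T. Magdalinos. Inconsistent VAR regression with common explosive roots. *Econometric Theory*, 2013.
- M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 2013.
- T. Sarkar and A. Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. *ICML*, 2019.
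- M. Simchowitz, R. Boczar, and B. Recht. Learning linear dynamical systems with semi-parametric least squares. *COLT*, 2019.
- M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht. Learning without mixing: Towards a sharp analysis of linear system identification. *COLT*, 2018.
- A. Tsiamis and G. J. Pappas. Linear systems can be hard to learn. arXiv:2104.01120, 2021.
- H. Xu and C. Zhang. FOCUS: Fixed-confidence online causal learning using sequential adaptive interventions. arXiv:2609.32165, 2026.
- Y. Zheng and G. Cheng. Finite-time analysis of vector autoregressive models under linear restrictions. *Biometrika*, 2021.

## A Proof of Theorem 3.3

Suppose $T\le T_\star$. We construct a prior under which every estimator succeeds with probability less than $3/4$.

### A.1 A feedback loop with an almost low-dimensional output

Put $L=s-1$ and $\gamma=2^{s-2}\ge2$. A *gadget* is a complete binary tree with $\gamma$ leaves and all edges directed toward the root, together with an edge from the root to each leaf. All weights equal one.

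There are $\gamma$ cycles through the root, each of length $L$. The root's trajectory $q$ therefore satisfies

$$q_t=\gamma q_{t-L}+\nu_t,\qquad\mathbb E\nu_t^2\le2\gamma\qquad(L\le t<T), \tag{7}$$

since $\nu_t$ is a sum of $2\gamma-1$ distinct noise variables.

Define $r\in\mathbb R^T$ by $r_t=0$ for $t\ge T-L$ and $r_t=(r_{t+L}-\nu_{t+L})/\gamma$ otherwise. Then $q-r$ lies in

$$\mathcal H=\{h\in\mathbb R^T:h_t=\gamma h_{t-L}\text{ for }L\le t<T\},$$

a space of dimension at most $s-1$. Moreover $\gamma\|r\|_2\le\|r\|_2+\|\nu\|_2$. Hence $\|r\|_2\le2\|\nu\|_2/\gamma$ and $\mathbb E\|r\|_2^2\le8T/\gamma$.

Take $s$ disjoint gadgets, which use at most $d/2$ nodes. Let the columns of $X\in\mathbb R^{T\times s}$ be their root trajectories at times $0,\dots,T-1$. Then $X=X_0+X_1$, where $\operatorname{rank}X_0\le s-1$ and $\mathbb E\|X_1\|_F^2\le8sT/\gamma$.

Choose $v\in\ker X_0$ and an index $j^\star$ with $v_{j^\star}=1=\|v\|_\infty$. By Markov's inequality, with probability at least $1/2$,

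$$\beta^2\|Xv\|_2^2\le\beta^2s\|X_1\|_F^2\le\frac{16s^2\beta^2T}{\gamma}\le\frac23\log d. \tag{8}$$

### A.2 Edges that cannot be detected

Let $N=\lfloor d/(2s)\rfloor$. Then $N\ge2^{s+2}\ge32$ and $d<2s(N+1)\le N^3$. Add $s$ groups of $N$ *target* nodes, none of which has children. Leave any remaining nodes isolated.

A target in group $j$ has weight vector $a+\beta\theta e_j$ on the $s$ roots. Here $\theta$ is a fair bit, $a_j=0$, and the other entries of $a$ are uniform on $[1/s,2/s]$. All choices are independent. The resulting matrix belongs to $\mathcal M(s,R,\beta)$.

Condition on the gadget trajectories, and suppose (8) holds. The targets are then independent experiments, each with observation $\mathcal N(X(a+\beta\theta e_j),I_T)$.

Consider a target in group $j^\star$. For a fraction at least $1-\beta s^2\ge1/2$ of the weight vectors $a$ with $\theta=0$, the translate $a+\beta v$ is a permitted weight vector with $\theta=1$. By (8), the two Gaussian means are at squared distance $D^2\le2\log N$.

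The Bhattacharyya coefficient of these two Gaussians is $e^{-D^2/8}$. Their overlap, meaning the integral of the smaller density, is therefore at least $\frac12e^{-D^2/4}\ge\frac12N^{-1/2}$. After averaging over $a$, the laws for $\theta=0$ and $\theta=1$ have overlap at least $\frac14N^{-1/2}$. The Bayes error for $\theta$ is thus at least $\frac18N^{-1/2}$.

The posterior factorizes over the targets. All $N$ bits in this group are therefore recovered with conditional probability at most $e^{-\sqrt N/8}<1/2$. Since (8) has probability at least $1/2$, the overall success probability is below $3/4$.

### A.3 Nilpotent matrices

Suppose also that $T\le d/(32s)$. Let $J=2^k\ge2$ be the least power of two with $JL\ge2T$. Extend each gadget as follows.

- Add a cycle of length $JL$ through the root. Starting from the root, the first half of its edges have magnitude $2\gamma^{2/L}\le8$, and the rest have weight $1/2$. Negate the first edge, so that the product of the weights is $-\gamma^J$.
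- For $0\le i<k$, add a cycle of length $2^iL$ through the $(i+1)$-th vertex after the root on the long cycle. Its other vertices are new. Its edges have magnitude $\gamma^{1/L}\le2$ and product $-\gamma^{2^i}$.

In the extended gadget, in-degrees are at most $3$, row norms are at most $10$, and all weights have magnitude at least $1/2$. The gadget has at most $2\gamma+2JL\le2^{s+1}+8T$ nodes, so $s$ copies still use at most $d/2$ nodes.

Expand $\det(I-\zeta A)$ over collections of vertex-disjoint cycles, and put $\mu=\gamma\zeta^L$. The long cycle meets every other cycle of its gadget, so each gadget contributes the factor

$$(1-\mu)\prod_{i<k}(1+\mu^{2^i})+\mu^J=1.$$

Targets lie on no cycle. Hence $\det(I-\zeta A)=1$, and $A$ is nilpotent.

Before time $T$, the root's new parent depends only on noise from the second half of the long cycle. Its variance is at most $4/3$, so it adds at most $1/3$ to the variance of $\nu_t$. Thus (7) still holds, and the preceding argument applies unchanged. ∎

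## B Proof of Lemma 4.1

### B.1 Logarithmic derivatives of polynomial maps

**Lemma B.1.** Let $\Phi:\mathbb R\to\mathbb R^N$ be a nonzero polynomial map of degree at most $m$. The set $E=\{\tau:\|\Phi'(\tau)\|_2>K\|\Phi(\tau)\|_2\}$ has Lebesgue measure at most $4m^2/K$.

*Proof.* For a nonzero scalar polynomial $q$ of degree at most $m$, the ratio $q'/q$ is the sum of $1/(\tau-\tau_i)$ over its roots. Hence $|q'|\ge K|q|$ only within distance $m/K$ of a root, a set of measure at most $2m^2/K$.

Take $q=G^\top\Phi$ with $G$ standard Gaussian. This polynomial is almost surely nonzero. For $\tau\in E$, the centered jointly Gaussian variables $q'(\tau)\pm Kq(\tau)$ have positive covariance. They have the same sign with probability at least $1/2$, and in that case $|q'(\tau)|\ge K|q(\tau)|$. Fubini's theorem gives $|E|/2\le2m^2/K$. ∎

### B.2 From determinants to responses

For a matrix $Z$ with $m$ columns, let $\Phi(Z)$ be the exterior product of its columns. Its coordinates are the $m\times m$ minors of $Z$.

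**Lemma B.2.** Suppose $Z$ has full column rank and

$$\Big\|\tfrac{d}{d\tau}\Phi(Z+\tau Z')\big|_{\tau=0}\Big\|_2\le K\|\Phi(Z)\|_2.$$

Then $|\pi^\top Z'\theta|\le K\|Z\theta\|_2$ for every $\theta$ and every unit vector $\pi$ with $\pi^\top Z=0$.

*Proof.* Normalize so that $\|Z\theta\|_2=1$. Extend $\theta_1=\theta$ to a basis for which the vectors $a_i=Z\theta_i$ are orthonormal. This change of basis multiplies $\Phi$ and its derivative by the same determinant. Therefore

$$\Big\|\sum_{i=1}^ma_1\wedge\dots\wedge a_{i-1}\wedge Z'\theta_i\wedge a_{i+1}\wedge\dots\wedge a_m\Big\|_2\le K.$$

Take the inner product with the unit vector $\pi\wedge a_2\wedge\dots\wedge a_m$. Each term with $i\ge2$ contributes zero, because it contains $a_1$, which is orthogonal to $\pi,a_2,\dots,a_m$. The first term contributes $\pi^\top Z'\theta$. ∎

Fix $(k,S)$. Let $Z$ be the $(m+T)\times m$ matrix obtained by stacking $I_m$ above $z_0^\top,\dots,z_{T-1}^\top$. It has full column rank and is affine in the noise. Thus $\Phi(Z)$ is a nonzero polynomial map of degree at most $m$ in each single variable $w_t^l$.

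Condition on all other noise variables and apply Lemma B.1. By the density bound, the hypothesis of Lemma B.2 holds for $Z'=\partial Z/\partial w_t^l$ except with probability $4m^2\kappa/K$. There are at most $d^{s+2}T$ choices of $(k,S,l,t)$. The hypothesis therefore holds for all of them with probability at least $1-\delta/3$. We work on this event.

Let $(k,S,v)$ be plausible and put $\theta=(1,-v_S)$. Then $z_t^\top\theta=y_t^{k,v}$, and

$$\|Z\theta\|_2^2\le1+R^2+2T\le4R^2T.$$

Let $\pi$ have entry $p_h$ in the row of $z_{T-1-h}$, for $0\le h\le m$, and zeros elsewhere. By (3), $\pi^\top Z=0$. By (2), $\pi^\top Z'\theta=(p*g^l)(T-1-t)$. Lemma B.2 holds for all $\pi$ and $\theta$ simultaneously, so their dependence on the data causes no difficulty. We obtain

$$|(p*g^l)(u)|\le2RK\sqrt T\qquad\text{for all }l\text{ and }0\le u<T. \tag{9}$$

### B.3 Removing the roots outside the annulus

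Let $\omega(u)=\max\{1,R^{2u-T}\}$ and $\|a\|_\omega=\sup_{u\ge0}|a(u)|/\omega(u)$. The weight $\omega$ is nondecreasing, and $\omega(u+1)\le R^2\omega(u)$.

For $u\ge T$ we have $|(p*g^l)(u)|\le2\sqrt{m+1}\,R^u$ and $R^u\le\omega(u)$. Together with (9), this gives $\|p*g^l\|_\omega\le2RK\sqrt T$.

Factor $p$ over all of its roots as

$$p(\zeta)=c\prod_{|\zeta_i|<1/(2R^2)}(\zeta-\zeta_i)\prod_{|\zeta_i|\ge1/(2R^2)}(1-\zeta/\zeta_i).$$

Each factor has coefficient $\ell_1$-norm at most $3R^2$, and $\|p\|_1\ge1$. Hence $|c|\ge1/H$.

We remove the unwanted factors one at a time. Let $a$ be the convolution of $g^l$ with a polynomial, so that $a(u)=O(R^u)$.

- If $b=(\zeta-\zeta_i)*a$ and $|\zeta_i|<1/(2R^2)$, then $a(u)=\sum_{j\ge0}\zeta_i^{\,j}b(u+1+j)$. Hence $\|a\|_\omega\le2R^2\|b\|_\omega$.
- If $b=(1-\zeta/\zeta_i)*a$ and $|\zeta_i|>2$, then $a(u)=\sum_{j=0}^u\zeta_i^{-j}b(u-j)$. Hence $\|a\|_\omega\le2\|b\|_\omega$.

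Finally, each added factor $1-\zeta$ at most doubles the norm. Altogether,

$$\|f^l\|_\omega\le H\,(2R^2)^m\,2^m\cdot2RK\sqrt T\le K_1.$$

Since $\omega(u)=1$ for $u\le T/2$, Lemma 4.1 follows. ∎

## C Proof of Lemma 4.2

### C.1 Empirical correlations of the noise

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $W$ has independent centered $\sigma$-sub-Gaussian coordinates, then for every matrix $M$,

$$\mathbb P\big(|W^\top MW-\mathbb EW^\top MW|>\tau\big)\le2\exp\Big(-c\min\Big\{\frac{\tau^2}{\sigma^4\|M\|_F^2},\frac{\tau}{\sigma^2\|M\|_{\rm op}}\Big\}\Big),$$

where $c>0$ is absolute.

For $0\le i,j\le2U$, the quantity $\langle\mathsf L^iw^{l'},\mathsf L^jw^l\rangle$ is such a form, with $\|M\|_F^2\le1/n$ and $\|M\|_{\rm op}\le1/n$. Its mean is within $2U/n$ of $\mathbf 1\{l'=l,\ i=j\}$.

Apply the inequality to these forms and to $\sum_t(w_t^l)^2$, and apply the sub-Gaussian tail bound to each $w_t^l$. If $C_0$ is large enough, a union bound shows that with probability at least $1-\delta/3$, part (a) holds and

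$$\big|\langle\mathsf L^iw^{l'},\mathsf L^jw^l\rangle-\mathbf 1\{l'=l,\ i=j\}\big|\lesssim\eta\qquad\text{for all }l,l'\text{ and }0\le i,j\le2U. \tag{10}$$

### C.2 A martingale bound on a net

Fix $(k,S)$. On $0\le t<n$, any linear combination of the coordinates of $z,\mathsf Lz,\dots,\mathsf L^mz$ has the form

$$\mu_t+\sum_{u=0}^t\phi(u)^\top w_{t-u}.$$

The pair $(\mu,\phi)\in\mathbb R^n\times\mathbb R^{dn}$ is a deterministic linear function of the coefficients of the combination. These pairs form a deterministic space $\mathcal V_{k,S}$ of dimension at most $m(m+1)$.

Equip this space with the maximum norm. Its ball of radius $K_2=3dTK_1$ has a $(dT^2)^{-1}$-net of size at most $N_0=(3dT^2K_2)^{m(m+1)}$. Put

$$\Gamma=\log\big(6d^{s+2}(2U+1)^2N_0/\delta\big).$$

Then $\Gamma\lesssim\Lambda$.

For a pair $(\mu,\phi)$ and lags $i,j$, define

$$b_t=\mu_{t-i}+\sum_{u>j-i}\phi(u)^\top w_{t-i-u}. \tag{11}$$

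When the pair is fixed, $b_t$ depends only on noise strictly before time $t-j$. Successive conditioning gives

$$\mathbb E\exp\Big(\lambda\sum_{t<n}b_tw_{t-j}^l-\frac{\lambda^2\sigma^2}{2}\sum_{t<n}b_t^2\Big)\le1.$$

Take $\lambda=\pm\sqrt{\Gamma/n}$ and apply Markov's inequality and a union bound. With probability at least $1-\delta/3$,

$$|\langle b,\mathsf L^jw^l\rangle|\le\sqrt{\Gamma/n}\,\Big(1+\frac{\sigma^2}{2}\langle b,b\rangle\Big) \tag{12}$$

for all $(k,S)$, all net points, all $l$, and all $0\le i,j\le2U$.

### C.3 Completion of the proof

Intersect the two events above with the event of Lemma 4.1. The intersection has probability at least $1-\delta$. By part (a) and Cauchy–Schwarz, $\sum_{l,t}|w_t^l|\le2dT$.

Take a plausible triple. Its instrument $\xi$ corresponds to a pair $(\mu,f)\in\mathcal V_{k,S}$. Plausibility and (5) give $\sum_{t<n}\xi_t^2\le2H^2T$. By Lemma 4.1,

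$$|\mu_t|\le H\sqrt{2T}+2dTK_1\le K_2.$$

Hence this pair lies in the ball covered by the net.

Let $b$ be given by (11) for this pair. Then

$$\mathsf L^i\xi=b+\sum_{u=0}^{j-i}\sum_{l'}f^{l'}(u)\,\mathsf L^{i+u}w^{l'}, \tag{13}$$

where the sum is empty if $j<i$. Since $\|f(u)\|_1\le2HR^u$, the absolute values of the coefficients in this sum add up to at most a structural constant. It follows that $\langle b,b\rangle\lesssim1$. By (10), the inner product of the sum with $\mathsf L^jw^l$ differs from $f^l(j-i)$ by $\lesssim\eta$.

It remains to bound the contribution of $b$. Replacing $(\mu,f)$ by a nearest net point changes each $b_t$ by at most $(1+2dT)/(dT^2)\le3/T$. Applying (12) at that net point gives $|\langle b,\mathsf L^jw^l\rangle|\lesssim\eta$. This proves part (b). ∎

## D Proofs of Theorems 5.1 and 5.2

### D.1 A deterministic identification lemma

**Lemma D.1.** Let $A\in\mathcal M(s,R)$ and $\|\Delta\|_0\le2s$. Let the polynomials $\chi,\psi^1,\dots,\psi^d$ satisfy (5). Define

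$$b(0)=0,\qquad b(u+1)=A^\top b(u)+\chi_u\Delta. \tag{14}$$

Suppose that

$$\Big|\sum_{h=0}^m\psi_h^l\,b^l(u+h)\Big|\le\tau\qquad\text{for all }l\text{ and }m\le u\le U. \tag{15}$$

Then $\|\Delta\|_1\lesssim\tau$.

*Proof.* Let $\mathcal N_u$ be the union of the supports of $(A^\top)^i\Delta$ for $0\le i<u$. Then $b(u)$ is supported in $\mathcal N_u$. Row sparsity gives $|\mathcal N_u|\le\sum_{i<u}2s^{i+1}\le4s^u$.

Put $\mathcal N=\mathcal N_{2m-1}$ and $\Psi=\prod_{l\in\mathcal N}\psi^l$. Then

$$\Psi_0=1,\qquad\|\Psi\|_1\le H^{|\mathcal N|},\qquad\deg\Psi\le4ms^{2s+1}\le U-m-1.$$

For $u\in\{m,m+1\}$, define $r(u)=\sum_h\Psi_h\,b(u+h)$. Since $\chi_{m+h}=0$ for $h\ge1$, equation (14) yields

$$r(m+1)-A^\top r(m)=\sum_h\Psi_h\chi_{m+h}\Delta=\chi_m\Delta. \tag{16}$$

We bound the coordinates of $r(u)$ in two cases.

*Case $l\in\mathcal N$.* Write $\Psi=\Psi'\psi^l$. Then

$$r^l(u)=\sum_i\Psi_i'\sum_h\psi_h^l\,b^l(u+i+h),$$

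where $m\le u+i\le U$ in every term. By (15), $|r^l(u)|\le H^{|\mathcal N|}\tau$.

*Case $l\notin\mathcal N$.* Here $b^l(t)=0$ for $t\le2m-1$. Since $|\psi_m^l|\ge2^{-m}$, inequality (15) gives

$$|b^l(t+m)|\le2^m\Big(\tau+H\max_{0\le h<m}|b^l(t+h)|\Big)\qquad(m\le t\le U).$$

By induction, $|b^l(t)|\le(2^{m+1}H)^t\tau$ for $t\le U$. Hence $|r^l(u)|\le H^{|\mathcal N|}(2^{m+1}H)^U\tau$.

Both vectors $r(u)$ are supported in $\mathcal N_U$, and $\|A^\top r\|_1\le R\|r\|_1$. Equation (16) now gives

$$\|\Delta\|_1\le2^m(1+R)\cdot4s^U\cdot H^{|\mathcal N|}(2^{m+1}H)^U\,\tau.$$

The logarithm of the prefactor is $O(mU\log(2R))$, so the prefactor is a structural constant. ∎

### D.2 Proof of Theorem 5.1

The error never exceeds $2R$, so the theorem is immediate when $T<C_0\Lambda$. Otherwise, work on the event of Lemma 4.2.

**The true row has a small score.** For each $l$, choose a set $S_l\supseteq\operatorname{supp}A_l$ of size $s$. Since $y^{l,A_l}=w^l$, part (a) shows that $(l,S_l,A_l)$ is plausible. Write $\psi^l=\chi^{l,S_l}$.

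For any plausible triple $(l,S',v')$, the response of the instrument equals $e_l$ at lag zero and vanishes at negative lags. Part (b), with $i=u$ and $j=0$, therefore gives $Q_k(A_k)\lesssim\eta$. Hence $Q_k(\widehat A_k)\lesssim\eta$.

**A small score gives recurrences.** Let $y$, $\chi$, $\xi$ and $f$ be the residual, filter, instrument and filtered response of the triple selected for node $k$. Put $\Delta=A_k-\widehat A_k$. Using the triple $(l,S_l,A_l)$ in (6) gives

$$\big|\langle y,\mathsf L^u\psi^l(\mathsf L)w^l\rangle-\mathbf 1\{l=k,\ u=0\}\big|\lesssim\eta\qquad(0\le u\le U). \tag{17}$$

Delaying both arguments of this inner product by $h\le m$ steps deletes $h$ terms from its sum. By plausibility and part (a), these terms contribute at most

$$\frac mn\sqrt{2T}\,H\max_t|w_t^l|\lesssim\eta.$$

Fix $m\le u\le U$. Apply (17) at lag $u-h$, delay both arguments by $h$, multiply by $\chi_h$, and sum over $0\le h\le m$. This gives

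$$\big|\langle\xi,\mathsf L^u\psi^l(\mathsf L)w^l\rangle-\chi_u\mathbf 1\{l=k\}\big|\lesssim\eta.$$

Now apply part (b) with $i=0$ and $j=u+h\le2U$ to obtain

$$\Big|\sum_{h=0}^m\psi_h^lf^l(u+h)-\chi_u\mathbf 1\{l=k\}\Big|\lesssim\eta. \tag{18}$$

**The recurrences identify the row.** Put $b(u)=f(u)-\chi_ue_k$. By (2),

$$b(u)=\sum_{h<u}\chi_h(A^\top)^{u-1-h}\Delta,$$

so $b$ satisfies (14). For $u\ge m$ we have $\sum_h\psi_h^l\chi_{u+h}=\chi_u$, because $\psi_0^l=1$ and $\deg\chi=m$. Thus (18) is exactly (15) with $\tau\lesssim\eta$. Lemma D.1 gives $\|\Delta\|_1\lesssim\eta$, simultaneously for all $k$. ∎

### D.3 Proof of Theorem 5.2

Thresholding recovers the graph whenever the bound of Theorem 5.1 is below $\beta/2$. Put $a=\kappa d/\delta\ge2$ and $T_1=C'\beta^{-2}\log(a/\beta)$, with $C'\ge4$.

The function $\log(aT)/T$ is decreasing for $T\ge T_1$, and $\log(aT_1)\le(3+2\log C')\log(a/\beta)$. For $T\ge T_1$, the squared error is therefore at most

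$$C^2\beta^2\,\frac{3+2\log C'}{C'}.$$

Take $C'$ to be a sufficiently large absolute multiple of $(C+s)^4$. Then $T_1\ge s+2$, the displayed quantity is below $\beta^2/4$, and $C'$ is a structural constant. ∎
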